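# Capacity Borrowing and Sharper Performance Guarantees for Revenue Management with Markov-Modulated Demands

Claude

*Autonomous unpublished manuscript*

We consider network revenue management over $K$ stages of $T$ time periods each, with demand modulated by a finite Markov chain. Every state has probability at least $\epsilon$ in every stage, and the rows of each transition matrix are within total variation distance $1-\alpha$ of each other. Let $c$ be the smallest capacity, and suppose that each product uses at most $L$ resources. Li, Rusmevichientong, Topaloglu and Zhang (2025) compare a policy with a fluid approximation that remembers $\theta$ stages. When $(K-\theta)T\ge c$, their bound on the relative loss has order $\frac{1}{\epsilon\alpha}\sqrt{T\log c/c}+L/c$. Under the same assumptions, we give a policy with relative loss
$$O\left(\sqrt{\frac{T\log(2L)}{\alpha c}}+\frac{T\log(2/\epsilon)}{\alpha c}\right)$$
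for every $\theta$, with a smaller bound when $\theta$ is close to $K$. If $2c\le KT$, $\alpha\le 1/2$, $\epsilon\le 1/16$ and $\theta\ge1$, then no policy improves the terms that are free of $\epsilon$ by more than a universal constant, measured against the fluid approximation. For short histories, the same holds for the term involving $\epsilon$. For $\theta\ge\frac4\alpha(2+\log\frac{KT}{\epsilon})$, a second policy has relative loss $O(\sqrt{T\log(2Lc)/(\alpha c)})$, which does not involve $\epsilon$.

## 1. Introduction

Demand for perishable capacity responds to persistent conditions, such as the weather or the state of the economy. A Markov chain that modulates the request probabilities is a convenient model of this persistence. The resulting dynamic program is too large to solve, so policies are built from fluid approximations. It is then important to know how much revenue is lost in passing from a fluid solution to a policy.

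Li et al. (2025) introduce fluid approximations that remember the last $\theta$ states of the chain. With the notation of the abstract and $m=\min\{(K-\theta)T,c\}$, their main result, Theorem 4.1, gives a policy whose loss relative to the fluid value is at most
$$\frac2c\sqrt{\Big(c+\frac{32\,Tm}{\epsilon^2\alpha^2}\Big)\log c}\;+\;\frac Lc. \tag{1}$$
This bound is uniform in the revenues, the size of the network and the request probabilities. However, $1/\epsilon$ is at least the number of states, so (1) deteriorates quickly as the demand model becomes richer. We ask which of the factors in (1) are necessary.

**Main Contributions:** We sharpen (1), prove lower bounds, and identify a benefit of histories of logarithmic length.

*Approximate Policy with a Sharper Guarantee:* Let $\ell=1+\log L$ and $\tau=\lceil\frac1\alpha\log\frac1\epsilon\rceil$. Under the assumptions of Li et al. and against the same fluid value, we give a policy with relative loss at most
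$$\frac{50}{c}\left(\sqrt{c\ell}+\min\Big\{(K-\theta)T,\ \sqrt{Tm\ell/\alpha}+\tau T\Big\}\right). \tag{2}$$
The factor $\sqrt{\log c}$ disappears, and $L$ enters only through its logarithm. In the leading term, $1/\alpha$ becomes $1/\sqrt\alpha$ and $\epsilon$ is absent. Only $\log(1/\epsilon)$ remains, in a term of order $1/c$. The bound also holds for the classical deterministic linear program, which we index by $\theta=0$. In that case, the policy never observes the chain.

*Tightness of the Guarantee:* Suppose that $2c\le KT$, $\alpha\le1/2$, $\epsilon\le1/16$ and $\theta\ge1$. If $\theta\le\max\{1,\tau/8\}$, then (2), capped at one, is the worst-case relative gap between the fluid value and the optimal revenue, up to a universal constant. For all other $\theta$, the lower bound matches (2) without the term $\tau T$. Thus, for fixed $T$, $\alpha$ and $\epsilon$ and large $c$, we determine the order of the gap for every history length.

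*Guarantee under Long Histories:* If $\theta\ge\frac4\alpha(2+\log\frac{KT}\epsilon)$, then a second policy has relative loss at most $12\sqrt{T\log(2Lc)/(\alpha c)}$. Long enough histories therefore remove the dependence on $\epsilon$ that short histories cannot avoid.

**Related Literature:** The closest work is Li et al. (2025). We use their model, their fluid approximation and their aggregation of its solution. To our knowledge, (1) is the best earlier uniform large-capacity guarantee for this model. Jiang (2023) gives a $1/(1+L)$ guarantee without mixing assumptions. Cetin et al. (2025) allow general correlations, with an additive error that is a chosen fraction of the horizon and a running time exponential in a power of the reciprocal of that fraction. They also report asymptotic guarantees of Lan et al. (2024) under Markovian demands, whose rates we have not been able to compare. Chen (2026) bounds the regret of re-solving under an endogenous chain as a fixed instance is scaled. Unlike such regret bounds, (1) and (2) have constants that do not depend on the revenues or the network.

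For independent arrivals, Alaei (2014) obtains loss $O(1/\sqrt c)$ with one resource. Dinev and Weinberg (2023) obtain this rate by pacing sales against expected cumulative demand. They also show that thinning followed by greedy acceptance cannot attain it, even with partitioned capacity. Aminian et al. (2026) obtain $O(\sqrt{\log(2L)/c})$ for networks with independent arrivals. As they do, we thin the requests once, run a rule at each resource and take a union bound. The new ingredient is a borrowing rule that remains effective conditional on a rare state of the chain. Geometrically shrinking correction intervals appear in Jasin and Kumar (2012). Lower bounds with a logarithm of the number of resources appear in Agrawal et al. (2014).

**Outline:** Sections 2 and 3 describe the model and the fluid approximations. Section 4 gives the policy and the main theorem, which Section 5 proves. Section 6 gives the lower bounds, Section 7 treats long histories, and Section 8 concludes.

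## 2. Problem Formulation

Resource $i$ has integer capacity $c_i\ge1$, and $c_{\min}=\min_i c_i$. Product $j$ has revenue $f_j\ge0$ and uses $a_{ij}\in\{0,1\}$ units of resource $i$, where $\sum_i a_{ij}\le L$. The time periods are $u=1,\ldots,KT$, and period $u$ lies in stage $k(u)=\lceil u/T\rceil$.

An exogenous, possibly non-stationary, finite Markov chain $X_1,\ldots,X_K$ modulates the demand. Given its path, the requests in different periods are independent. Period $u$ has at most one request, which is for product $j$ with probability $\lambda_{ju}(X_{k(u)})$. A policy observes $X_k$ at the start of stage $k$ and accepts or rejects each request on arrival, subject to the capacities. The optimal expected revenue is $\mathsf{opt}$.

Let $\rho(h)$ be the largest total variation distance between the laws of $X_{k+h}$ given $X_k=s$ and given $X_k=s'$, over all $k,s,s'$. Set $\rho(0)=1$, and $\rho(h)=0$ for $h\ge K$. We use two standard facts; see Section 3 in Arlotto and Steele (2015). First, $\rho(h+h')\le\rho(h)\rho(h')$. Second, if $\varphi$ takes values in $[0,B]$, then $\mathbb E\{\varphi(X_{k+h})\mid X_k=s\}$ varies over $s$ by at most $B\rho(h)$.

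As in Li et al. (2025), we assume throughout that $\mathbb P\{X_k=s\}\ge\epsilon$ for all $k,s$ and that $\rho(1)\le1-\alpha$, where $\epsilon\in(0,1)$ and $\alpha\in(0,1]$. Logarithms are natural. Setting
$$\kappa=\frac T\alpha,\qquad \tau=\Big\lceil\frac1\alpha\log\frac1\epsilon\Big\rceil,\qquad \ell=1+\log L,$$
we have
$$T\sum_{h\ge0}\rho(h)\le\kappa,\qquad \rho(\tau)\le\epsilon. \tag{3}$$

## 3. Family of Fluid Approximations

For $\theta\in\{1,\ldots,K\}$, let $\mathbf X_k^\theta=(X_{k-\theta+1},\ldots,X_k)$, omitting indices below one. The decision variable $y_{ju}$ is a function of $\mathbf X^\theta_{k(u)}$ and represents the probability of selling product $j$ in period $u$. The fluid approximation of Li et al. (2025) is
$$\begin{aligned}Z^\theta_{\mathsf{LP}}=\max\ &\sum_{u}\sum_j f_j\,\mathbb E\{y_{ju}\}\\ \text{st}\ &\sum_{u\le kT}\sum_j a_{ij}\,\mathbb E\{y_{ju}\mid\mathbf X_k^\theta\}\le c_i\quad\forall\, i,k,\\ &0\le y_{ju}\le\lambda_{ju}(X_{k(u)})\quad\forall\, j,u,\end{aligned}\tag{4}$$
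where the constraints hold with probability one.

For $\theta=0$, we require $y_{ju}=\phi_j\lambda_{ju}(X_{k(u)})$ for numbers $\phi_j\in[0,1]$ and use unconditional expectations in the capacity constraints. This is the classical deterministic linear program. Theorems 3.1 and 3.2 and Section 8 in Li et al. (2025) show that
$$Z^0_{\mathsf{LP}}\ge Z^1_{\mathsf{LP}}\ge\cdots\ge Z^K_{\mathsf{LP}}\ge\mathsf{opt}.$$
We write $\overline y$ for an optimal solution to (4) and set $n=K-\theta$.

## 4. Approximate Policy with Capacity Borrowing

For a capacity level $c$, define
$$m(c)=\min\{nT,c\},\qquad \Delta(c)=\sqrt{c\ell}+\min\Big\{nT,\ \sqrt{\kappa\, m(c)\,\ell}+\tau T\Big\}.$$
Let $\delta=\Delta(c_{\min})/c_{\min}$. Since $\Delta(c)/c$ is nonincreasing, $\Delta(c_i)/c_i\le\delta$ for all $i$. The guarantee below is void if $\delta\ge1/50$, so we assume that $\delta<1/50$ and set $\gamma=1-38\delta$.

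**Proposals:** Let $H_k=X_k$ for $k\le n$ and $H_k=(X_{n+1},\ldots,X_k)$ for $k>n$. Define $x_{ju}=\mathbb E\{\overline y_{ju}\mid H_{k(u)}\}$. A request for product $j$ in period $u$ becomes a *proposal* with probability $\gamma x_{ju}/\lambda_{ju}(X_{k(u)})$. Given the path of the chain, proposals are independent across periods, and product $j$ is proposed in period $u$ with probability $\gamma x_{ju}$.

Li et al. accept proposals until capacity runs out, which places the risk of rejection on the last customers. Our policy spreads this risk over the horizon. Each resource keeps its own records, so we fix resource $i$ and write $c=c_i$, $m=m(c_i)$, $\Delta=\Delta(c_i)$ and $p_u=\gamma\sum_j a_{ij}x_{ju}\in[0,1]$.

**Clock:** Set $g=\tau$ if $\sqrt{\kappa m\ell}+\tau T<nT$, and $g=n$ otherwise. Let $b=gT$. Each period receives a weight $d_u\in[0,1]$, as follows.

- Periods in stages $1,\ldots,n-g$ are *averaged*, with $d_u=\mathbb E\{p_u\}$.
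- The $b$ periods in stages $n-g+1,\ldots,n$ are *guard* periods, with $d_u=0$.
- Periods in stages $n+1,\ldots,K$ are *tracked*, with $d_u=p_u$.

The *clock* is $D_u=d_1+\cdots+d_u$. Note that $H_{k(u)}$ determines $D_1,\ldots,D_u$.

**Buckets and Epochs:** Let $R$ be the integer with $8\Delta\le c\,2^{-R}<16\Delta$. Divide the units of the resource into buckets $r=1,\ldots,R+2$ of sizes $q_r=\lfloor c\,2^{-r}\rfloor$. At least $c\,2^{-R-2}\ge b$ units remain, and these are *spare*. Number the units in each bucket. Also draw a uniformly random *lending order* for each bucket, independently of everything else. For $r\le R$, set
$$B_r=(r+5)\,2^{-r/2}\Delta,\qquad \mu_r=q_r-1-B_r,\qquad M_r=\mu_1+\cdots+\mu_r.$$
The *epoch* of a non-guard period $u$ is the smallest $r\ge1$ with $D_u\le M_r$. Lemma 5.3 shows that it exists.

**Approximate Policy:** Each resource used by a proposal responds as follows.

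- In a guard period, it grants a spare unit.
- Otherwise, suppose that this is the $e$-th proposal using the resource in epoch $r$. If $e\le q_r$, then it grants unit $e$ of bucket $r$, unless that unit has been lent, in which case it refuses.
- If $q_r<e\le q_r+q_{r+2}$, then it grants the next unit in the lending order of bucket $r+2$. That unit is now *lent*.
- If $e>q_r+q_{r+2}$, then it refuses.

The policy accepts a proposal if every resource that it uses grants a unit. The records of a resource ignore the responses of the other resources. No unit is granted twice, so the policy is feasible.

Borrowing from two epochs ahead ensures that a full epoch passes between a loan and any refusal that it causes. The chain has time to mix during that epoch.

**Theorem 4.1 (Performance of Approximate Policy)** *Under the assumptions of Section 2, for every $\theta\in\{0,\ldots,K\}$, the expected revenue $\mathsf{APX}^\theta$ of the approximate policy satisfies*
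$$\frac{\mathsf{APX}^\theta}{\mathsf{opt}}\ \ge\ \frac{\mathsf{APX}^\theta}{Z^\theta_{\mathsf{LP}}}\ \ge\ 1-50\,\frac{\Delta(c_{\min})}{c_{\min}}.$$

Whenever (1) is below one, the loss in the theorem is at most a universal constant times (1). Indeed, we then have $L<c_{\min}$, so $\ell=O(\log c_{\min})$. We also have either $n=0$ or $m(c_{\min})\ge T$, and $\tau\le1/(\epsilon\alpha)$ always holds. We have not optimized the constant 50, so (1) can be numerically smaller for particular parameter values.

For $\theta=0$, a request for product $j$ becomes a proposal with probability $\gamma\phi_j$ and there are no tracked periods. The policy then needs only the expected request probabilities, $\kappa$ and $\tau$, so the chain may be hidden.

The proof uses only the capacity constraints with $k=K$. It therefore also improves Theorem 6.2 in Li et al. (2025), which concerns a more compact fluid approximation with the same final constraints.

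## 5. Performance Guarantee

We first give two estimates for the chain. We then study the epochs and bound the number of units that an epoch borrows. This yields a bound on the probability that a resource refuses a proposal.

**Estimates for the Modulating Chain:**

The first lemma shows that conditioning on a state has little effect on the distant past.

**Lemma 5.1 (Decoupling)** *If $Y\ge0$ is a function of $X_1,\ldots,X_k$, then*
$$\big|\mathbb E\{Y\mid X_{k+h}=s\}-\mathbb E\{Y\}\big|\le\frac{\rho(h)}{\epsilon}\,\mathbb E\{Y\}.$$
*In particular, $\mathbb E\{Y\mid X_{k+h}=s\}\le2\,\mathbb E\{Y\}$ for $h\ge\tau$.*

*Proof:* By the Markov property, $\mathbb E\{Y\mathbf 1(X_{k+h}=s)\}=\mathbb E\{Y\,\mathbb P\{X_{k+h}=s\mid X_k\}\}$. The inner probability is within $\rho(h)$ of $\mathbb P\{X_{k+h}=s\}$. Dividing by $\mathbb P\{X_{k+h}=s\}\ge\epsilon$ gives the result. ■

The second lemma bounds a moment generating function without reference to $\epsilon$. Inequalities of this type appear in Samson (2000) and Chung et al. (2012). We prove the form that we need, using only the first inequality in (3).

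**Lemma 5.2 (Moment Generating Function)** *Let $p_v\in[0,1]$ be a function of $X_{k(v)}$ for each period $v$. Given the path of the chain, let $N$ be a sum of independent Bernoulli random variables with means $p_v$. For $0\le t\le1/(2\kappa)$, we have*
$$\mathbb E\{e^{tN}\}\le\exp\big((t+2\kappa t^2)\,\mathbb E\{N\}\big).$$

*Proof:* Let $z=e^t-1$, and define
$$\Pi_u=\prod_{v>u}(1+zp_v),\qquad A_u=\mathbb E\{\Pi_u\},\qquad F_u(s)=\mathbb E\{\Pi_u\mid X_{k(u)}=s\}.$$
Then $\mathbb E\{e^{tN}\}=A_0$, and $A_u$ is nonincreasing in $u$. Telescoping gives $\Pi_u=1+z\sum_{v>u}p_v\Pi_v$, so the Markov property yields
$$F_u(s)=1+z\sum_{v>u}\mathbb E\{p_vF_v(X_{k(v)})\mid X_{k(u)}=s\}.$$
Since $z\le t/(1-t)$, we have $z(\kappa-1)<1$. Let $\beta=1/(1-z(\kappa-1))$.

We show by backward induction that $F_u\le\beta A_u$. This is clear for $u=KT$. If it holds for all $v>u$, then $p_vF_v$ takes values in $[0,\beta A_u]$. The $v$-th expectation above thus varies over $s$ by at most $\beta A_u\,\rho(k(v)-k(u))$. By (3), $\sum_{v>u}\rho(k(v)-k(u))\le\kappa-1$. Because $F_u$ has mean $A_u$, we get $F_u\le A_u+z(\kappa-1)\beta A_u=\beta A_u$.

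It follows that
$$A_{u-1}=A_u+z\,\mathbb E\{p_uF_u(X_{k(u)})\}\le A_u\,(1+z\beta\,\mathbb E\{p_u\}).$$
Hence $A_0\le\exp(z\beta\,\mathbb E\{N\})$. Lastly, $z\beta\le t/(1-\kappa t)\le t+2\kappa t^2$. ■

**Properties of the Epochs:**

We continue with a fixed resource. From $c>50\Delta$ and the definitions,
$$c\ell\le\Delta^2,\qquad \Delta>50,\qquad b\le\Delta-1,\qquad R\le2^R\le\frac{c}{8\Delta}\le\frac\Delta8. \tag{5}$$
If there are averaged periods, then $g=\tau$ and $\Delta=\sqrt{c\ell}+\sqrt{\kappa m\ell}+\tau T$. In this case, $\sqrt{\kappa m\ell}$ is below both $nT$ and $c$, so $\kappa\ell<m$. Therefore,
$$(c+\kappa m)\,\ell\le\Delta^2\quad\text{and}\quad\kappa\ell\le\Delta\qquad\text{if there are averaged periods.} \tag{6}$$
We have $B_r\le4.25\Delta$ and $\sum_{r\ge1}B_r=(9+8\sqrt2)\Delta\le20.4\Delta$. Using $\mu_r\ge c\,2^{-r}-2-B_r$ and (5), we obtain
$$\mu_r>b\ \ \forall\, r\le R,\qquad \mu_1\ge c/3,\qquad M_R\ge c-16\Delta-2R-20.4\Delta\ge c-37\Delta. \tag{7}$$

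The next lemma verifies that the clock never runs past the last epoch.

**Lemma 5.3 (Clock Bound)** *With probability one, $D_{KT}\le M_R$.*

*Proof:* If $\theta=0$, then (4) directly gives $D_{KT}\le\gamma c$. Suppose that $\theta\ge1$, and let $Y_u=\sum_j a_{ij}\overline y_{ju}\in[0,1]$. The constraint with $k=K$ states that $\sum_u\mathbb E\{Y_u\mid H_K\}\le c$.

For a tracked period, the Markov property gives $\gamma\,\mathbb E\{Y_u\mid H_K\}=p_u=d_u$. For an averaged period, the Markov property and Lemma 5.1 give
$$\gamma\,\mathbb E\{Y_u\mid H_K\}=\gamma\,\mathbb E\{Y_u\mid X_{n+1}\}\ge d_u-\frac{\rho(n+1-k(u))}{\epsilon}.$$
The subtracted terms add up to at most $T\sum_{h\ge1}\rho(\tau)\rho(h)/\epsilon\le\kappa$. They are present only when (6) holds, in which case $\kappa\le\Delta$.

In all cases, $D_{KT}\le\gamma c+\Delta\le c-37\Delta$, and (7) completes the proof. ■

For a set $I$ of periods, let $d(I)=\sum_{v\in I}d_v$, and let $N(I)$ count the proposals in $I$ that use the resource. The clock advances by at most one per period, so every subset $I$ of epoch $r$ satisfies
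$$d(I)\le\mu_r+1=q_r-B_r\le c\,2^{-r}. \tag{8}$$

**Bound on the Refusal Probability:**

We next bound the expected overflow of a bucket, leaving out the most recent $b$ periods.

**Lemma 5.4 (Overflow)** *Let $u$ be a non-guard period in stage $k$, let $r\le R$, and let $I$ be the set of periods $v<u-b$ in epoch $r$. Then*
$$\mathbb E\{(N(I)-q_r)^+\mid H_k\}\le\frac{0.8\,\Delta\,2^{-r}}{L}.$$

*Proof:* Fix the value of $H_k$, which determines $I$. Split $I$ into its averaged part $I_1$ and its tracked part $I_2$. Set $V=\kappa\,d(I_1)+d(I_2)$ and $t=2^{(r-3)/2}\ell/\Delta$. By (5),
$$t\le\frac{2^{r-2}\ell}{\Delta}\le\frac{c\ell}{32\Delta^2}\le\frac1{32}. \tag{9}$$

We claim that $V\le3\cdot2^{-r}\Delta^2/\ell$, and that $\kappa t\le1/2$ if $I_1\neq\emptyset$. If $I_1=\emptyset$, then the claim follows from (5) and (8). Otherwise, (6) holds and there are two cases.

- If $r=1$, then $d(I_1)\le m\le 3m\,2^{-r}$ and $\kappa t=\kappa\ell/(2\Delta)\le1/2$.
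- If $r\ge2$, then the clock exceeds $\mu_1\ge c/3$ in an averaged period. The clock is at most $m$ in such a period, so $c\le3m$. Then (8) gives $d(I_1)\le3m\,2^{-r}$, while (6) and (9) give $\kappa t\le3/32$.

In both cases, $V\le3\cdot2^{-r}(c+\kappa m)$, and (6) proves the claim.

Given the path of the chain, the expectation of $e^{tN(I)}$ is a product of one factor for $I_1$ and one for $I_2$. The second factor is determined by $H_k$ and is at most $\exp((t+2t^2)\,d(I_2))$.

Suppose that $I_1\ne\emptyset$, so that $b=\tau T$. If $u$ is averaged, then the first factor depends only on $X_1,\ldots,X_{k-\tau}$, and $H_k=X_k$. If $u$ is tracked, then the first factor depends only on $X_1,\ldots,X_{n-\tau}$, and conditioning it on $H_k$ is the same as conditioning it on $X_{n+1}$. Either way, Lemma 5.1 removes the conditioning at the cost of a factor of two. Applying Lemma 5.2 to $N(I_1)$, we get
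$$\mathbb E\{e^{tN(I)}\mid H_k\}\le2\exp\big(t\,d(I)+2t^2V\big).$$
This bound also holds if $I_1=\emptyset$. By (8) and the claim,
$$t\,(d(I)-q_r)+2t^2V\le-\frac{r+5}{\sqrt8}\,\ell+\frac34\,\ell\le-\ell-\frac r2\log2.$$
Using $w^+\le e^{tw-1}/t$ and $e^{-\ell}=1/(eL)$, we conclude that
$$\mathbb E\{(N(I)-q_r)^+\mid H_k\}\le\frac{2}{et}\,e^{-\ell}\,2^{-r/2}=\frac{4\sqrt2}{e^2}\cdot\frac{\Delta\,2^{-r}}{\ell L}\le\frac{0.8\,\Delta\,2^{-r}}{L}.\qquad■$$

The overflow bound shrinks at the same rate as the buckets. The refusal probability therefore has the same bound in every epoch.

**Lemma 5.5 (Refusal Probability)** *Conditional on $H_{k(u)}$, the probability that the resource would refuse a proposal in period $u$ is at most $10\Delta/(cL)$.*

*Proof:* There are no refusals in guard periods, so let $u$ lie in epoch $r$. A refusal has two possible causes.

First, the designated unit of bucket $r$ may have been lent, which requires $r\ge3$. Let $I$ be epoch $r-2$. Each $v\in I$ satisfies $u-v\ge D_u-D_v>\mu_{r-1}>b$, so Lemma 5.4 covers all of $I$. Given the chain and the proposals, the lent units form a uniformly random subset of bucket $r$ of size at most $(N(I)-q_{r-2})^+$. Since $q_r\ge0.99\,c\,2^{-r}$, this cause has conditional probability at most
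$$\frac{0.8\,\Delta\,2^{2-r}}{L\,q_r}\le\frac{3.3\,\Delta}{cL}.$$

Second, epoch $r$ may already have had $q_r+q_{r+2}$ proposals. Now let $I$ be the set of periods $v<u-b$ in epoch $r$. Then
$$N(I)-q_r\ \ge\ q_{r+2}-b\ \ge\ c\,2^{-r-2}-\Delta\ \ge\ c\,2^{-r-3}.$$
By the Markov inequality and Lemma 5.4, this cause has conditional probability at most $6.4\,\Delta/(cL)$. ■

**Proof of Theorem 4.1:**

Conditional on $H_{k(u)}$, product $j$ is proposed in period $u$ with probability $\gamma x_{ju}$, independently of the earlier proposals and the lending orders. The product uses at most $L$ resources. By Lemma 5.5 and the union bound, they all grant a unit with conditional probability at least $1-10\delta$. Since $\mathbb E\{x_{ju}\}=\mathbb E\{\overline y_{ju}\}$, we have
$$\mathsf{APX}^\theta\ge(1-38\delta)(1-10\delta)\sum_u\sum_jf_j\,\mathbb E\{x_{ju}\}\ge(1-50\delta)\,Z^\theta_{\mathsf{LP}}.$$
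The first inequality in the theorem follows from $Z^\theta_{\mathsf{LP}}\ge\mathsf{opt}$. ■

## 6. Tightness of the Performance Guarantee

We now show that even the optimal policy can fall short of the fluid value by comparable amounts. Let
$$\Delta_0(c)=\sqrt{c\ell}+\min\Big\{nT,\ \sqrt{\kappa\,m(c)\,\ell}\Big\},$$
which is $\Delta(c)$ without the term $\tau T$.

**Theorem 6.1 (Tightness)** *There is a universal constant $C_0>0$ with the following property. Let $c,T,K,L,\theta$ be positive integers with $\theta\le K$ and $2c\le KT$. Let $0<\alpha\le1/2$ and $0<\epsilon\le1/16$. Then some instance satisfying the assumptions of Section 2, with all capacities equal to $c$, has*
$$\frac{\mathsf{opt}}{Z^\theta_{\mathsf{LP}}}\le1-C_0\min\Big\{1,\frac{\Delta_0(c)}c\Big\}.$$
*If $\theta\le\max\{1,\tau/8\}$, then the same holds with $\Delta$ in place of $\Delta_0$.*

In this parameter range, Theorem 4.1 is thus of optimal order if $\theta\le\max\{1,\tau/8\}$ or if $\tau T\le\Delta_0(c)$.

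Below, $\gtrsim$ hides a positive universal constant and $m=m(c)$. We need a standard estimate for sums of random signs.

**Lemma 6.2 (Maximum of Random Walks)** *Let $S_1,\ldots,S_L$ be independent, each a sum of $Q$ independent uniform signs. Then $\Phi(Q):=\mathbb E\{\max_iS_i^+\}\gtrsim\min\{Q,\sqrt{Q\ell}\}$.*

*Proof:* A sum of $w$ signs has second moment $w$ and fourth moment at most $3w^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt w/2$ with probability at least $3/32\ge e^{-3}$.

Split the $Q$ signs into $\nu=\min\{Q,\lceil\ell/3\rceil\}$ groups, each of size at least $Q/(2\nu)$. Then $S_i\ge\sqrt{\nu Q/8}$ with probability at least $e^{-3\nu}\ge e^{-4}/L$. This happens for some $i$ with probability at least $1-\exp(-e^{-4})$. ■

**Proof of Theorem 6.1:**

We construct three instances. In the first two, there are $L$ resources, and every nonempty set of resources is a product with revenue one. A request for the empty set means no request. If accepting all requests is feasible in (4), then
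$$Z^\theta_{\mathsf{LP}}-\mathsf{opt}\ge\mathbb E\{\max_i(N_i-c)^+\}, \tag{10}$$
where $N_i$ is the total demand for resource $i$. Both instances have $Z^\theta_{\mathsf{LP}}\le2c$.

*Randomness of the Arrivals.* The chain has one state. Each of the first $2c$ periods has a request for a uniformly random set of resources. The expected demand for each resource is $c$, so accepting all requests is feasible. By (10) and Lemma 6.2,
$$1-\frac{\mathsf{opt}}{Z^\theta_{\mathsf{LP}}}\ge\frac{\Phi(2c)}{4c}\gtrsim\frac{\min\{c,\sqrt{c\ell}\}}{c}. \tag{11}$$
This proves the theorem if $n=0$, so assume that $n\ge1$.

*Persistence of the Chain.* Let $n_1=\lceil n/2\rceil$ and $m_1=\min\{c,n_1T\}\ge m/2$. The chain has states $\pm1$ and starts uniformly. At each transition, it is redrawn uniformly with probability $\alpha$ and otherwise stays in place. On leaving stage $n_1$, it is always redrawn. The assumptions of Section 2 hold.

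Let $w=\min\{m_1,\lfloor1/\alpha\rfloor T\}$ and $Q=\lfloor m_1/w\rfloor$. Divide the first $Qw$ periods into $Q$ blocks of length $w$. Fix signs $\xi_{ie}$ for each resource $i$ and block $e$. Period $u$ in block $e$ has a request for the set $\{i:\xi_{ie}=X_{k(u)}\}$. Each of the last $c$ periods has a request for all resources with probability $1-Qw/(2c)$. The two groups of periods are disjoint because $2c\le KT$.

We check that accepting all requests is feasible. If $k\ge n_1+\theta$, then $\mathbf X^\theta_k$ is independent of $X_1,\ldots,X_{n_1}$. The left side of the capacity constraint is then at most $Qw/2+(c-Qw/2)=c$. If $k<n_1+\theta$, then $K-k\ge n_1$. In this case, at most $m_1+(c-n_1T)^+=c$ periods through stage $k$ can have a request.

Let $Y_e$ be the sum of $X_{k(u)}$ over the periods $u$ in block $e$. Given the chain, $N_i-c$ has mean $\frac12\sum_e\xi_{ie}Y_e$. By the Jensen inequality, the right side of (10) is at least $\frac12\mathbb E\{\max_i(\sum_e\xi_{ie}Y_e)^+\}$.

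The $Y_e$ are identically distributed. Correlating $Y_1$ with $X_1$ gives
$$\mathbb E\{|Y_1|\}\ge\mathbb E\{X_1Y_1\}\ge w\,(1-\alpha)^{\lfloor1/\alpha\rfloor-1}\ge w/3.$$
Now choose the $\xi_{ie}$ independently and uniformly. By symmetry, we may replace $Y_e$ by $|Y_e|$. By the Jensen inequality, replacing $|Y_e|$ by its mean can only lower the expectation. Hence some choice of signs gives $Z^\theta_{\mathsf{LP}}-\mathsf{opt}\ge w\,\Phi(Q)/6$. Since $Qw\ge m/4$ and $w\ge\min\{m,\kappa\}/2$, Lemma 6.2 yields
$$1-\frac{\mathsf{opt}}{Z^\theta_{\mathsf{LP}}}\gtrsim\frac{\min\{m,\sqrt{\kappa m\ell}\}}{c}. \tag{12}$$

*Rare States.* Suppose that $\theta\le\tau/8$. Set $K_2=\min\{K,\lceil\tau/4\rceil\}$, $n_2=\lceil(K_2-\theta)/2\rceil$ and $m_2=\min\{c,n_2T\}$. Since $K_2-\theta\ge\min\{n,\tau/8\}$, we have $m_2\gtrsim\min\{m,\tau T\}$. Renumber the stages so that the last $K_2$ are $1,\ldots,K_2$.

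There is one resource. A state consists of a flag, on or off, and a sign. Through stage 1, the states are independent and uniform. At each later transition, with probability $\alpha$ the flag is set to off and the sign is redrawn. Otherwise both are kept, except that the sign is always redrawn on leaving stage $n_2$. Thus $\rho(1)\le1-\alpha$. Also, $K_2-1\le\frac1{4\alpha}\log\frac1\epsilon$, so every state has probability at least
$$\tfrac14(1-\alpha)^{K_2-1}\ge\tfrac14e^{-2\alpha(K_2-1)}\ge\tfrac14\sqrt\epsilon\ge\epsilon.$$

Call a stage *live* if it precedes stage 1 or its flag is on. Requests occur only in live stages, and a request in stage $k$ has revenue $1/\mathbb P\{\text{stage }k\text{ is live}\}$. Subject to this, there are three groups of requests.

- The $m_2$ consecutive periods that start with stage 1 each have a request if the sign is positive.
- The last $m_2$ periods each have a request with probability $1/2$.
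- A fixed set of $c-m_2$ other periods each have a request with certainty.

These groups can be disjoint because $2n_2\le K_2$ and $c+m_2\le KT$.

Let $S$ be the sign in stage 1. Requests in the first group require $S=+1$. If $k\ge n_2+\theta$, then $\mathbf X_k^\theta$ is independent of $S$, so the conditional expected demand is at most $m_2/2+m_2/2+(c-m_2)=c$. Otherwise $k\le K_2-n_2$, so the second group has not started and the demand so far is at most $c$. Accepting all requests is therefore feasible in (4), and it has objective value $c$.

The expected revenue of any policy is $\sum_u\mathbb P\{\text{sale in }u\mid\text{stage }k(u)\text{ is live}\}$. Given that stage $k(u)$ is live, the event that all stages are live is independent of everything through period $u$. The expected revenue thus equals the expected number of sales given that all stages are live.

Under this conditioning, $S$ is uniform. Sales are at most $c$ if $S=+1$, and expected demand is $c-m_2/2$ if $S=-1$. Hence $\mathsf{opt}\le c-m_2/4$, and
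$$1-\frac{\mathsf{opt}}{Z^\theta_{\mathsf{LP}}}\gtrsim\frac{\min\{m,\tau T\}}{c}. \tag{13}$$
If $\theta=1$ and $\tau<8$, then the second instance already satisfies (13), because $\min\{m,T\}\le\min\{m,\sqrt{\kappa m\ell}\}$.

The numerators in (11) and (12) add up to at least $\min\{c,\Delta_0(c)\}$. Together with the numerator in (13), they add up to at least $\min\{c,\Delta(c)\}$. Taking the instance with the largest gap proves both statements. ■

## 7. Approximate Policy under Long Histories

The third instance above works because the fluid approximation forgets the sign while the chain is still in a rare state. We now show that long histories prevent this. The policy conditions on the history since a random restart, at which the chain has nearly forgotten its past. The restarts are a weak form of the splitting technique of Nummelin (1978).

**Theorem 7.1 (Performance under Long Histories)** *Under the assumptions of Section 2, if $\frac4\alpha(2+\log\frac{KT}\epsilon)\le\theta\le K$, then there is a policy with expected revenue at least $(1-12\eta)\,Z^\theta_{\mathsf{LP}}$, where*
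$$\eta=\sqrt{\frac{\kappa\log(2Lc_{\min})}{c_{\min}}}.$$

For example, take $T=L=1$, $\alpha=1/2$, $c_{\min}=\tau$ and $K=\tau^2$, and let $\epsilon\to0$. The worst-case relative gap stays bounded away from zero for $\theta\le\tau/8$ by Theorem 6.1. It vanishes for $\theta\ge5\tau$ by Theorem 7.1.

*Proof:* We may assume that $\eta<1/12$. We may also assume that $c_{\min}\le KT$, since otherwise we can accept every request. Then $\kappa\le\eta^2c_{\min}$ and $1/c_{\min}\le\eta$.

*Restarts.* Let $h=\lceil3/\alpha\rceil\le4/\alpha$, so that $\rho(h)\le1/16$. Call stages $1,1+h,1+2h,\ldots$ checkpoints. At a checkpoint $k>1$, let $\pi$ be the law of $X_k$, and define
$$W(s,s')=\mathbb P\{X_k=s'\mid X_{k-h}=s\},\qquad \zeta(s')=\frac{\mathbb E\{\min\{W(X_{k-h},s'),\pi(s')\}\}}{\pi(s')}.$$
Stage 1 is a restart. If $X_{k-h}=s$, $X_k=s'$ and $\zeta(s')\ge1/2$, then we declare checkpoint $k$ a restart with probability $\min\{1,\pi(s')/W(s,s')\}$, using independent randomization. There are no other restarts. Let $\sigma_k$ be the last restart through stage $k$, and let $G_k=(\sigma_k,X_{\sigma_k},\ldots,X_k)$. Given $G_k$, the future states and restarts are independent of the past ones, so $(G_k)$ is a Markov chain.

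Each $W(s,\cdot)$ is within total variation distance $1/16$ of $\pi$. Hence $\sum_{s'}\pi(s')(1-\zeta(s'))\le1/16$, and $\pi\{\zeta<1/2\}\le1/8$. From state $s$, the probability of restarting in $s'$ at the next checkpoint is $\min\{W(s,s'),\pi(s')\}\,\mathbf 1(\zeta(s')\ge1/2)$. For any two values of $s$, these measures share mass at least $1-\frac1{16}-\frac1{16}-\frac18=\frac34$.

Thus each checkpoint is a restart with probability at least $3/4$, given the past through the previous checkpoint. Moreover, the coefficient $\rho(2h)$ of the chain $(G_k)$ is at most $1/4$. Lemma 5.2 therefore applies to $(G_k)$ with $11\kappa\ge8hT/3$ in place of $\kappa$.

*The Policy.* Call $G_k$ *recent* if $k-\sigma_k+h<\theta$. Redefine
$$x_{ju}=\mathbb E\{\overline y_{ju}\mid G_{k(u)}\}\,\mathbf 1(G_{k(u)}\text{ is recent}),\qquad\gamma=1-10\eta.$$
Generate proposals as in Section 4, and accept them whenever capacity permits.

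If $G_k$ is not recent, then at least $\theta/h-2$ consecutive checkpoints, ending with the last one through stage $k$, were not restarts. This has probability at most $4^{2-\theta/h}\le\epsilon/(KT)$. Also, $\overline y_{ju}\le\max_s\lambda_{ju}(s)\le\mathbb E\{\lambda_{ju}(X_{k(u)})\}/\epsilon$. Since $y_{ju}=\frac{c_{\min}}{KT}\lambda_{ju}(X_{k(u)})$ is feasible in (4), we get
$$\sum_{u,j}f_j\,\mathbb E\{x_{ju}\}\ge Z^\theta_{\mathsf{LP}}-\frac1{KT}\sum_{u,j}f_j\,\mathbb E\{\lambda_{ju}(X_{k(u)})\}\ge\Big(1-\frac1{c_{\min}}\Big)Z^\theta_{\mathsf{LP}}. \tag{14}$$

*Availability.* Fix a resource $i$ with capacity $c$, a period $u$ in stage $k$, and a recent value of $G_k$. Write $\sigma=\sigma_k$, $s'=X_\sigma$, $Y_v=\sum_ja_{ij}\overline y_{jv}$ and $p_v=\gamma\sum_ja_{ij}x_{jv}$.

Suppose that $\sigma>1$. By the Bayes rule, the conditional law of the process through stage $\sigma-h$ has density
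$$\psi(X_{\sigma-h})=\frac{\min\{W(X_{\sigma-h},s'),\pi(s')\}}{\pi(s')\,\zeta(s')}\in[0,2]$$
with respect to its unconditional law, where $W,\pi,\zeta$ refer to checkpoint $\sigma$. Since $\psi$ has mean one, for $k(v)\le\sigma-h$ we have
$$\mathbb E\{Y_v\mid G_k\}=\mathbb E\big\{Y_v\,\mathbb E\{\psi(X_{\sigma-h})\mid X_{k(v)}\}\big\}\ge\mathbb E\{Y_v\}-2\rho(\sigma-h-k(v)).$$
If $\sigma=1$, then there are no such periods. For $\sigma\le k(v)\le k$, the Markov property gives $\gamma\,\mathbb E\{Y_v\mid G_k\}=p_v$.

Because the value of $G_k$ is recent, the event that it occurs is determined by $\mathbf X^\theta_k$ and independent randomization. The capacity constraint for stage $k$ therefore implies that $\sum_{v\le kT}\mathbb E\{Y_v\mid G_k\}\le c$. Combining these facts with $6\kappa\le\eta c/2$, we obtain
$$A:=\sum_{k(v)\le\sigma-h}\mathbb E\{p_v\}+\sum_{\sigma\le k(v)\le k}p_v\ \le\ \gamma c+2\kappa\ \le\ c-9.5\,\eta c-4\kappa.$$

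Let $N$ count the proposals before period $u$ that use the resource. We bound its moment generating function in three parts. For the stages through $\sigma-h$, we use $\psi\le2$ and Lemma 5.2. The stages strictly between $\sigma-h$ and $\sigma$ contribute at most $hT\le4\kappa$ proposals. From stage $\sigma$ on, the proposals are independent of each other and of the earlier ones, given $G_k$. With $t=\eta/(5\kappa)\le1/(22\kappa)$, we get
$$\mathbb P\{N\ge c\mid G_k\}\le2\exp\big(t(A+4\kappa-c)+22\kappa t^2c\big)\le2\exp\Big(-\frac{\eta^2c}{\kappa}\Big)\le\frac1{Lc_{\min}}.$$

Given $G_k$, the proposal in period $u$ is independent of the earlier ones. By the union bound, it is accepted with conditional probability at least $1-1/c_{\min}$. Using (14), the expected revenue is at least
$$(1-10\eta)\Big(1-\frac1{c_{\min}}\Big)^2Z^\theta_{\mathsf{LP}}\ge(1-12\eta)\,Z^\theta_{\mathsf{LP}}.\qquad■$$

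## 8. Conclusions

Capacity borrowing removes the logarithm of the capacity from the guarantee of Li et al. (2025) and moves the effect of rare states into a lower-order term. In the parameter range of Theorem 6.1, the resulting loss has the optimal order whenever the history is short or that term is dominated.

Three questions remain open. First, if $\theta>\tau/8$ and $\tau T$ dominates $\Delta_0(c)$, then our upper and lower bounds need not match. Second, we have not identified the sharp constants. Third, the lower bounds concern the gap to the fluid value, so they do not rule out efficient policies that come closer to $\mathsf{opt}$ itself.
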